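\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks
\title{\textbf{Movement-Optimal Dynamic Regret\\ in Exp-Concave Online Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that tracks a moving comparator has to move as well. For $\eta$-exp-concave losses in $\R^d$, Li et al.~\cite{Li} identified the rate $d^{1/3}T^{1/3}P^{2/3}$ for horizon $T$ and path length $P$, treating the learner's movement as free. We determine how far this guarantee can be strengthened to cover movement. Suppose that the domain lies in a ball of radius $r$, each unit of distance costs $\mu>0$, and the learner sees the current loss before moving. We prove that the minimax value of regret plus movement cost is
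\[
 \Bigl(\frac32+o(1)\Bigr)\left(\frac{\mu^2\,d\,T\,(r+P)^2}{\eta}\right)^{1/3}
\]
as $T\to\infty$ and then $d\to\infty$. The formula holds for every $P=o(T)$, including $P=0$, and no fixed amount of further lookahead improves its constant. Without lookahead, it holds for $P\to\infty$ with $\mu+G/2$ in place of $\mu$, where $G$ bounds the gradients. We also find, up to universal constants and in every $\ell_q$ norm, the least movement compatible with a given regret. The sharp lower bound uses one-coordinate quadratic losses driven by a persistent random walk. The matching learner is a weighted Steiner point of the work function.
\end{abstract}

\section{Introduction}
In portfolio selection, resource provisioning, and control, changing a decision has a cost. Such problems are modeled by online convex optimization with movement costs. A learner selects points $w_t$ in a convex set $\cW\subset\R^d$ and incurs convex losses $f_t(w_t)$. Its dynamic regret against comparators $u_{1:T}$~\cite{Zinkevich} and its movement are
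\[
 \Reg_T(u)=\sum_{t=1}^T[f_t(w_t)-f_t(u_t)],
 \qquad M_T=\sum_{t=2}^T\|w_t-w_{t-1}\|.
\]
For Lipschitz convex losses and comparators of path length at most $P$, adding $M_T$ to the regret leaves the optimal order $\sqrt{T(1+P)}$ unchanged~\cite{Zhang}.

Exp-concave losses allow faster tracking. Following Baby and Wang~\cite{Baby}, Li et al.~\cite{Li} proved that the minimax regret is $\widetilde\Theta(d+d^{1/3}T^{1/3}P^{2/3})$ when $d^2(1+P)\lesssim T$. Here fast rates conflict with stability. Simchowitz~\cite{Simchowitz} showed that, for $d=1$ and $P=0$, regret $R$ forces movement $\Omega(\sqrt{T/R})$. He matched this static tradeoff up to logarithmic and dimension factors. These two results lead to the following question.

\begin{quote}
\textbf{Question.} \emph{How much must a learner move in order to track a comparator under exp-concave losses in $d$ dimensions?}
\end{quote}

\paragraph{Movement-optimal answer.}
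Let the learner see $h\ge0$ losses in advance, so that $h=0$ is the protocol of~\cite{Li}. Put
\begin{equation}\label{eq:law}
 \cL=\frac32\left(\frac{\bar\mu^2dT(r+P)^2}{\eta}\right)^{1/3},
 \qquad
 \bar\mu=\begin{cases}\mu+G/2,&h=0,\\ \mu,&h\ge1.\end{cases}
\end{equation}
We show that the minimax value of $\Reg_T+\mu M_T$ is $(1+o(1))\cL$ as $T\to\infty$ and then $d\to\infty$. This holds for all $P=o(T)$ if $h\ge1$, and under the further condition $P\to\infty$ if $h=0$. Thus the first step of lookahead is worth a discount of exactly $G/2$ on the price of movement. Further steps are worth nothing to leading order. Table~\ref{tab:comparison} compares this result with earlier bounds.

We also treat hard budgets at finite horizons. Over the range of $R$ in Corollary~\ref{cor:minimax}, and for $dR\le T$, the smallest achievable movement of a learner with regret $R$ satisfies
\[
 M_T\asymp(1+P)\sqrt{\frac{dT}R},\qquad
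 \sum_t\|w_t-w_{t-1}\|^2\asymp\frac{d(1+P)^2}R,\qquad
 \max_t\|w_t-w_{t-1}\|\asymp\frac{1+P}R.
\]
One learner attains all three. In particular, for $1\le P\ll T/d^2$, every learner with regret $O(d^{1/3}T^{1/3}P^{2/3})$ must travel a distance of that same order on some input.

\begin{table}[t]
\centering\small
\caption{Minimax regret plus movement cost. The last row is the limit described after~\eqref{eq:law}. The other rows fix the regularity parameters, and rows three and four assume $d^2(1+P)\lesssim T$.}
\label{tab:comparison}
\begin{tabular}{@{}llll@{}}
\toprule
Work & Losses & Price & Bound\\
\midrule
Zhang et al.~\cite{Zhang} & convex & $\mu=1$ & $\Theta(\sqrt{T(1+P)})$\\
Simchowitz~\cite{Simchowitz} & exp-concave, $P=0$ & $\mu=1$ & $T^{1/3}$, up to log and dimension factors\\
Li et al.~\cite{Li} & exp-concave & $\mu=0$ & $\widetilde\Theta(d+d^{1/3}T^{1/3}P^{2/3})$\\
\midrule
\textbf{This paper} & exp-concave & $\mu=1$ & $\Theta(d^{1/3}T^{1/3}(1+P)^{2/3})$\\
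\textbf{This paper} & exp-concave & $\mu>0$ & $(\frac32+o(1))(\bar\mu^2dT(r+P)^2/\eta)^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{A horizon-free upper bound.}
Our learner averages perturbed minimizers of the work function. Exp-concavity makes the loss of this average smaller than the average loss by a variance term. The Cram\'er--Rao argument bounds the learner's squared step by the same variance. Regret and squared movement therefore obey one inequality in which the horizon does not appear (Theorem~\ref{thm:free}).

\paragraph{A matching lower bound.}
The hard losses are centered on a random walk that keeps each direction for a geometric time. We tune this time so that the expected profit from any move is at most its price. A comparator that smooths the future of the walk then gains the full amount~\eqref{eq:law} (Theorem~\ref{thm:lower}). The adversary is oblivious and the learner may be randomized.

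\paragraph{Organization.}
Sections~\ref{sec:related} and~\ref{sec:setup} give the background and the model. Section~\ref{sec:upper} states the upper bounds, and Section~\ref{sec:lower} states the lower bounds and combines the two. Section~\ref{sec:discussion} lists what remains open. The appendices contain the proofs.

\section{Related work}\label{sec:related}
\paragraph{Curvature and dynamic regret.}
The exponents in $T^{1/3}P^{2/3}$ for exp-concave losses are due to Baby and Wang~\cite{Baby}. Reductions from switching and interval regret give a dimension factor $d^{2/3}$~\cite{WangSwitch,WangInterval}, and Li et al.~\cite{Li} obtain the optimal $d^{1/3}$. These bounds do not charge the learner for moving. From~\cite{Li} we take the normalized class of coordinate-square losses and the idea that negative regret can pay for a restart.

\paragraph{Movement costs and budgets.}
Foster and Simchowitz~\cite{Foster} observed that Online Newton Step can move far on exp-concave losses. The closest earlier result is the static lower bound of Simchowitz~\cite{Simchowitz}, which repeats losses with small gradients in blocks. Our Theorem~\ref{thm:block} extends that construction to many coordinates and moving comparators. The sharp constant comes from a different construction. Zhang et al.~\cite{Zhang} treat convex losses with and without lookahead, and we follow them in charging experts for their movement. Recent papers study switching costs under strong convexity~\cite{Strong} and movement budgets for convex losses~\cite{Patel}. For smooth, strongly convex losses with quadratic switching costs, regret against the offline optimum decays exponentially in the lookahead~\cite{LiQuLi}, in contrast with~\eqref{eq:law}.

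\paragraph{Steiner points and perturbed leaders.}
Steiner points of work functions were introduced for convex body chasing by Sellke~\cite{Sellke} and Argue et al.~\cite{Argue}. Our learner is Sellke's functional Steiner point with a smooth weight and a ridge term. The telescoping potential and the use of integration by parts come from his analysis; see also~\cite{Abernethy} on smoothing by perturbation. Bubeck et al.~\cite{Bubeck} used chasing to bound dynamic regret for Lipschitz losses, and van der Hoeven et al.~\cite{Hoeven} study negative variance terms in regret bounds. Our analysis uses such a term to pay for the movement of the Steiner point.

\section{Problem setup}\label{sec:setup}
A learner with \emph{lookahead} $h\in\{0,1,\dots\}$ chooses $w_t\in\cW$ after seeing $f_1,\dots,f_{t+h-1}$. Norms on $\R^d$ are Euclidean. Write $P_T(u)=\sum_{t=2}^T\|u_t-u_{t-1}\|$ and $\bar P=1+P$. For $q\in[1,\infty]$, let $M_T^{(q)}$ be the $\ell_q$ norm of the sequence $(\|w_t-w_{t-1}\|)_{t=2}^T$.

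\begin{assumption}[Radius and curvature]\label{ass:model}
The domain is a nonempty compact convex subset of $\{w:\|w\|\le r\}$. On it, each $f_t$ is differentiable, $\|\nabla f_t\|\le G$, and $e^{-\eta f_t}$ is concave.
\end{assumption}

The minimax value at price $\mu>0$ is
\[
 \cV=\sup_{\cW}\ \inf_{\text{learners}}\ \sup_{f_{1:T},\ P_T(u)\le P}\E[\Reg_T(u)+\mu M_T].
\]
For hard budgets, consider the learners with $\E\Reg_T(u)\le R$ for all losses and all $u$ with $P_T(u)\le P$. Let $\mathcal M_q(R)$ be the infimum of $\sup_{f_{1:T}}\E M_T^{(q)}$ over these learners, again on the worst domain. The \emph{normalized class} has $r=1/2$, $G=3/2$, and $\eta=4/9$. We use the constants
\[
 \gamma=\min\Bigl\{\frac\eta2,\frac1{8Gr}\Bigr\},\qquad
 J_d=(\sqrt{d+2}+\sqrt2)^2 .
\]
Note that $J_d\le10d$ and $J_d/d\to1$.

\section{Algorithm and upper bounds}\label{sec:upper}
All learners in this section are deterministic, and their guarantees hold for every loss sequence satisfying Assumption~\ref{ass:model}.

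\subsection{A weighted Steiner point}
Fix $\beta,\lambda>0$ and put $L=\beta+\lambda r$. The work function on $\cW$ is defined by $W_0=0$ and
\[
 W_t(x)=\min_{y\in\cW}\{W_{t-1}(y)+f_t(y)+L\|x-y\|\}.
\]
It is convex and continuous. Let $V$ have density proportional to $(1-\|v\|^2)^k$ on the unit ball, where $k=1+\sqrt{(d+2)/2}$. Define
\[
 \psi_v(x)=\beta\ip vx+\frac\lambda2\|x\|^2,\qquad
 x_t(v)=\operatorname*{arg\,min}_{x\in\cW}\{W_t(x)+\psi_v(x)\},\qquad
 z_t=\E x_t(V).
\]
The learner plays $w_t=z_t$ if $h\ge1$ and $w_t=z_{t-1}$ if $h=0$.

\subsection{Regret and movement guarantees}
The first guarantee controls squared movement for all parameter values.

\begin{theorem}[Horizon-free tradeoff]\label{thm:free}
Every step satisfies $\|z_t-z_{t-1}\|\le G/\lambda$. For every $T$ and every comparator path,
\[
 \sum_{t=1}^T[f_t(z_t)-f_t(u_t)]+\frac{\gamma\beta^2}{2J_d}\sum_{t=1}^T\|z_t-z_{t-1}\|^2\le L\,(r+P_T(u)).
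\]
\end{theorem}

For large $\beta$, a finer analysis recovers the true curvature $\eta$ and the effective price $\bar\mu$.

\begin{theorem}[Sharp upper bound]\label{thm:upper}
Fix $d,r,G,\eta,\mu,h$ and $\eps\in(0,1)$, and let $\lambda=\eps\beta/r$. There is a threshold depending only on these fixed parameters such that, for all larger $\beta$, all $T$, and all comparator paths,
\[
 \Reg_T(u)+\mu M_T\le(1+\eps)\left[\beta(r+P_T(u))+\frac{\bar\mu^2J_dT}{2\eta\beta^2}\right].
\]
\end{theorem}

\subsection{Why curvature pays for movement}
Let $\varsigma^2$ be the variance of $f_t$ over the perturbed minimizers. When $\varsigma$ is small, averaging them saves about $\eta\varsigma^2/2$ in loss. Integration by parts writes $\beta(z_t-z_{t-1})$ as the covariance of this loss with the score of $V$. The Fisher information of $V$ is $J_d$ in each direction, so the step has length at most $\sqrt{J_d}\,\varsigma/\beta$. The net cost of a round is then at most about
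\[
 \max_{\varsigma}\Bigl\{\frac{\mu\sqrt{J_d}\,\varsigma}\beta-\frac{\eta\varsigma^2}2\Bigr\}=\frac{\mu^2J_d}{2\eta\beta^2}.
\]
A learner without lookahead lags half a step behind the average position during the update, which adds $G/2$ to the price.

\subsection{Extension to unknown paths and hard budgets}
Aggregation removes the need to know $P$, and restarts turn a price into a budget. To state the results, put $N=\min\{dR,T\}$ and
\begin{gather*}
 \mathcal F(P)=\min\bigl\{(\mu^2dT\bar P^2)^{1/3},\sqrt{\mu T\bar P},\,T\bigr\},\qquad
 \Psi_q=\frac{\bar P}R\max\bigl\{N^{1/q},N^{1/2}T^{1/q-1/2}\bigr\},\\
 R_0=\min\bigl\{(dT\bar P^2)^{1/3},\sqrt{T\bar P}\bigr\},\qquad
 R_h=\min\bigl\{hd\bar P,\sqrt{hT\bar P}\bigr\}\quad(h\ge1).
\end{gather*}

\begin{corollary}[Full upper frontier]\label{cor:upper}
There is a constant $C$, depending only on $r,G,\eta$, with the following properties.
\begin{enumerate}
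\item[(a)] For $\mu\ge1$, one learner without lookahead satisfies $\Reg_T(u)+\mu M_T\le C\mathcal F(P_T(u))$ for all comparator paths simultaneously.
\item[(b)] If $CR_h\le R\le T$, one learner with lookahead $h$ has regret at most $R$ against all paths of length at most $P$, and satisfies $M_T^{(q)}\le C\Psi_q$ for all $q\in[1,\infty]$.
\end{enumerate}
\end{corollary}

\section{Lower bounds and minimax optimality}\label{sec:lower}
\subsection{Matching lower bounds}
Our main lower bound shows that the constant in Theorem~\ref{thm:upper} cannot be improved in high dimension.

\begin{theorem}[Sharp lower bound]\label{thm:lower}
There is a universal sequence $\eps_d\to0$ with the following property. Fix $d,r,G,\eta,\mu,h$, and let $P=P(T)=o(T)$. If $h=0$, assume also that $P\to\infty$. Then
\[
 \liminf_{T\to\infty}\cV/\cL\ge1-\eps_d .
\]
Whenever $P\to\infty$, the right side can be replaced by $1$ in every dimension. The hard domains are balls, and each hard loss is a quadratic function of one coordinate.
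\end{theorem}

\paragraph{Why the construction is hard.}
The loss rewards displacement in a direction $\xi_t\in\{\pm e_1,\dots,\pm e_d\}$, which is redrawn at random times. As in randomized ski rental, the expected reward still to come is held just at the price of moving, so the learner cannot profit from it. Meanwhile the center of curvature walks along $\xi_t$ at speed $s$. A comparator that follows the walk collects $2\bar\mu s$ per round. It shortens its path by anticipating the walk, and the loss sees only a $1/d$ fraction of the resulting squared deviation. The best choice gives up $\bar\mu s/2$ per round to curvature, which leaves the factor $3/2$.

A block construction gives a bound for finite horizons, at the cost of a constant factor.

\begin{theorem}[Finite-horizon lower bound]\label{thm:block}
Consider the normalized class. Let $K,n$ be integers with $1\le K\le\bar P$ and $n\le T$, and let $2K\le R\le2^{-16}n$. Put $m=\min\{d,\lfloor n/R\rfloor\}$ and assume $hmK\le R$. There is a distribution of losses and comparators, with $P_T(u)\le P$, on which every learner satisfies
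\[
 \E\Reg_T(u)+\mu_*\E M_n\ge2R,\qquad \mu_*=\frac{257R^{3/2}}{K\sqrt{mn}}.
\]
\end{theorem}

For example, the learner of~\cite{Li} has static regret $O(d\log^2T)$. Taking $K=1$ and $n=T$ shows that it travels $\Omega(\sqrt T/\log T)$ on some input once $T\gtrsim d^2\log^2T$.

\subsection{The minimax frontier}
Together, the bounds determine both the priced problem and the budgeted one.

\begin{corollary}[Minimax characterization]\label{cor:minimax}
\leavevmode
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem~\ref{thm:lower},
\[
 \boxed{\,1-\eps_d\le\liminf_{T\to\infty}\cV/\cL\le\limsup_{T\to\infty}\cV/\cL\le(J_d/d)^{1/3}.\,}
\]
\item[(b)] In the normalized class with $h=0$ and $\mu\ge1$, we have $\cV\asymp\mathcal F(P)$ for all $d,T,P$.
\item[(c)] In the normalized class with $CR_h\le R\le2^{-16}T$, we have $\mathcal M_q(R)\asymp\Psi_q$ for all $q\in[1,\infty]$.
\end{enumerate}
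The constants in (b) and (c) are universal.
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:lower}, and use Theorem~\ref{thm:upper} with $\beta^3=\bar\mu^2J_dT/(\eta(r+P))\to\infty$. Then let $\eps\to0$. The upper bounds in (b) and (c) are Corollary~\ref{cor:upper}.

For the lower bound in (b), first let $T\ge2^{51}$. Take $n=T$, $K=\lfloor\min\{\bar P,2^{-51}T\}\rfloor$, and $R=2^{-16}\mathcal F(K-1)$. Since $\mathcal F(K-1)\ge K(T/K)^{1/3}$, we have $R\ge2K$ and $R\asymp\mathcal F(P)$. Since $m\ge\min\{d,T/(2R)\}$,
\[
 \mu_*\le257\max\Bigl\{\frac{R^{3/2}}{K\sqrt{dT}},\frac{\sqrt2R^2}{KT}\Bigr\}\le\mu .
\]
Theorem~\ref{thm:block} gives $\cV\ge2R$. For smaller $T$, one loss $\frac12(w_1\pm1)^2$ with a random sign gives $\cV\ge3/8$.

For (c), take $K=\lfloor\bar P\rfloor$. The condition $hmK\le R$ follows from $m\le\min\{d,T/R\}$ and $R\ge R_h$. A learner with regret at most $R$ therefore has $\E M_n\ge R/\mu_*\gtrsim(\bar P/R)\sqrt{mRn}$. H\"older's inequality gives $M_T^{(q)}\ge n^{1/q-1}M_n$. Use $n=T$ for $q\le2$, and $n=\min\{T,\lceil2^{16}dR\rceil\}\asymp N$ for $q\ge2$. In both cases $mR\asymp N$.
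\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}
The curved term of~\cite{Li} survives a fixed charge for movement, but the additive term $d$ grows to $(dT)^{1/3}$. With lookahead, the initial radius and the comparator's path enter the leading term only through their sum.

Three questions remain. First, our constants agree only as $d\to\infty$. For fixed $d$ and $P\to\infty$ they differ by the factor $(J_d/d)^{1/3}<2.15$. Second, we do not determine the leading constant for hard budgets, or for $h=0$ with bounded $P$. Our sharp bound for $h=0$ also uses a small ball as the worst domain. Third, our learner keeps the whole loss history and computes an exact expectation. We do not know whether its guarantees can be attained at the computational cost of~\cite{Li}.

\appendix
\section{Preliminaries}
\subsection{The gain from averaging}
For a centered random variable $X$, write $H(X)=\eta^{-1}\log\E e^{-\eta X}$. If $f$ is $\eta$-exp-concave and $x$ is a random point of $\cW$, Jensen's inequality gives
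\begin{equation}\label{eq:jensen}
 f(\E x)\le-\eta^{-1}\log\E e^{-\eta f(x)}=\E f(x)-H\bigl(f(x)-\E f(x)\bigr).
\end{equation}

\begin{lemma}[Lower bounds on the gain]\label{lem:gap}
Let $\E X=0$ and $|X|\le2Gr$.
\begin{enumerate}
\item[(a)] $H(X)\ge\frac\gamma2\E X^2$.
\item[(b)] Let $Z$ be a symmetric, square-integrable variable on the same space. As $a\downarrow0$,
\[
 a\E[XZ]\le H(X)+(1+o(1))\frac{a^2\E Z^2}{2\eta},
\]
where the $o(1)$ term depends only on $a$, $\eta Gr$, and the law of $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $2\gamma\le\eta$, we have $H(X)\ge(2\gamma)^{-1}\log\E e^{-2\gamma X}$. Part (a) follows from $e^y\ge1+y+0.4y^2$ for $|y|\le1/2$ and $\log(1+y)\ge y/1.1$ for $0\le y\le0.1$.

For (b), fix $\delta\in(0,1)$ and let $Z'=Z\one\{a|Z|\le\delta\}$. By symmetry, $\varrho=1-aZ'$ is a probability density. Gibbs' variational inequality and Taylor's theorem give
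\[
 \eta H(X)\ge-\eta\E[\varrho X]-\E[\varrho\log\varrho]\ge\eta a\E[XZ']-\frac{a^2\E Z^2}{2(1-\delta)}.
\]
Moreover, $a\E[X(Z-Z')]\le2Gr\delta^{-1}a^2\E[Z^2\one\{a|Z|>\delta\}]=o(a^2)$. Finally let $\delta\to0$.
\end{proof}

\subsection{The score of the perturbation}
Let $S=2kV/(1-\|V\|^2)$, the negative gradient of the log-density at $V$. The density is $C^1$ and vanishes on the sphere. Hence, for $C^1$ functions $\varphi$,
\begin{equation}\label{eq:score}
 \E\nabla\varphi(V)=\E[\varphi(V)S],\qquad \E S=0,\qquad \E SS^\top=J_dI .
\end{equation}
For the last identity, $\|V\|^2$ has law $\mathrm{Beta}(d/2,k+1)$, so
\[
 \frac{\E\|S\|^2}d=\frac{4k^2}d\cdot\frac{B(d/2+1,k-1)}{B(d/2,k+1)}=\frac{k(d+2k)}{k-1}=J_d .
\]
By rotation invariance, $\ip eS$ has the same symmetric law for every unit vector $e$. Cauchy--Schwarz gives $\|\E[YS]\|^2\le J_d\E Y^2$ for every scalar variable $Y$.

\section{Proofs for Section~\ref{sec:upper}}
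\subsection{Useful lemmas}
Let $\Phi_t(v)=\min_\cW(W_t+\psi_v)$ and $\Delta_t=\E\Phi_t(V)-\E\Phi_{t-1}(V)$.

\begin{lemma}[Telescoping]\label{lem:telescope}
Every comparator path satisfies $\sum_t\Delta_t\le\sum_tf_t(u_t)+L(r+P_T(u))$.
\end{lemma}

\begin{proof}
The recursion gives $W_T(u_T)\le\sum_tf_t(u_t)+LP_T(u)$. Also $\E\psi_V(u_T)\le\lambda r^2/2$ and $\Phi_0\ge-\beta r$.
\end{proof}

To analyze round $t$, we introduce its loss gradually. For $\tau\in[0,1]$, let $x^\tau(v)$ and $\Phi^\tau(v)$ be the minimizer and the minimum of $W_{t-1}+\tau f_t+\psi_v$ on $\cW$. With $U$ uniform on $[0,1]$ and independent of $V$, put
\[
 F(\tau,v)=f_t(x^\tau(v)),\quad z^\tau=\E x^\tau(V),\quad X=F(U,V)-\E F(U,V),\quad H=H(X).
\]

\begin{lemma}[One round]\label{lem:round}
We have $z^0=z_{t-1}$, $z^1=z_t$, and $\Delta_t=\E F(U,V)$. The function $F$ is nonincreasing in $\tau$, and $x^\tau(v)$ is $(G/\lambda)$-Lipschitz in $\tau$. Furthermore,
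\begin{equation}\label{eq:round}
 z^\tau-z^0=\frac{\E[X\one\{U\le\tau\}S]}\beta,\qquad
 \|z^\tau-z^0\|^2\le\frac{2J_dH}{\gamma\beta^2},\qquad
 f_t(z_t)\le\Delta_t-H .
\end{equation}
\end{lemma}

\begin{proof}
For $\|v\|\le1$, the function $\psi_v$ is $L$-Lipschitz on $\cW$. Thus $\min_x\{L\|x-y\|+\psi_v(x)\}=\psi_v(y)$, which shows that $\Phi^1=\Phi_t$. Since $W_t\le W_{t-1}+f_t$, the point $x^1(v)$ also minimizes $W_t+\psi_v$. By uniqueness it equals $x_t(v)$. For $\tau<\tau'$, strong convexity gives
\[
 \lambda\|x^\tau(v)-x^{\tau'}(v)\|^2\le(\tau'-\tau)[F(\tau,v)-F(\tau',v)].
\]
This proves the monotonicity and Lipschitz claims.

By Danskin's theorem, $\partial_\tau\Phi^\tau=F$ and $\nabla_v\Phi^\tau=\beta x^\tau$. The first identity gives the formula for $\Delta_t$. Applying~\eqref{eq:score} to $\Phi^\tau-\Phi^0=\int_0^\tau F(\tau',\cdot)\,d\tau'$ gives the formula for $z^\tau-z^0$. Centering $F$ does not change it, because $S$ is centered and independent of $U$. Cauchy--Schwarz and Lemma~\ref{lem:gap}(a) give the norm bound. Finally, $F(1,V)\le F(U,V)$, so~\eqref{eq:jensen} yields
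\[
 f_t(z_t)\le-\eta^{-1}\log\E e^{-\eta F(1,V)}\le-\eta^{-1}\log\E e^{-\eta F(U,V)}=\Delta_t-H.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:free} and~\ref{thm:upper}}
\begin{proof}[Proof of Theorem~\ref{thm:free}]
Lemma~\ref{lem:round} gives the step bound and $f_t(z_t)+\frac{\gamma\beta^2}{2J_d}\|z_t-z_{t-1}\|^2\le\Delta_t$. Sum over $t$ and use Lemma~\ref{lem:telescope}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All asymptotics are as $\beta\to\infty$, uniformly over domains, losses, and rounds. Choose a unit vector $e$ with $\ip e{z_t-z_{t-1}}=\|z_t-z_{t-1}\|$. For fixed $\kappa>0$, apply Lemma~\ref{lem:gap}(b) with $Z=\ip eS$ and $a=\kappa/\beta$. By~\eqref{eq:round},
\begin{equation}\label{eq:sharpstep}
 \kappa\|z_t-z_{t-1}\|\le H+(1+o(1))\frac{\kappa^2J_d}{2\eta\beta^2}.
\end{equation}
If $h\ge1$, take $\kappa=\mu$, add $f_t(z_t)\le\Delta_t-H$, and use Lemma~\ref{lem:telescope} with $L=(1+\eps)\beta$.

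Now let $h=0$. Put $\bar z=\int_0^1z^\tau d\tau$ and $\Gamma=\Delta_t-f_t(\bar z)$, so that $\Gamma\ge H$ by~\eqref{eq:jensen}. We show that $\bar z$ is nearly the midpoint of the step. Integrating~\eqref{eq:round} gives
\[
 \bar z-z^0=\frac{z^1-z^0}2+\frac{\E[YS]}\beta,\qquad Y=\int_0^1\bigl(\tfrac12-\tau\bigr)F(\tau,V)\,d\tau .
\]
Lemma~\ref{lem:round} implies $0\le Y\le G^2/\lambda=O(1/\beta)$. The gaps $\Gamma_\tau=\E F(\tau,V)-f_t(z^\tau)$ are nonnegative and satisfy $\int_0^1\Gamma_\tau\,d\tau\le\Gamma$, both by convexity. Hence
\[
 \E Y\le\frac\Gamma2+G\sup_\tau\|z^\tau-z^0\|=O(\Gamma+\sqrt\Gamma/\beta)=O(\Gamma+\beta^{-2}).
\]
Since $\E Y^2=O(\E Y/\beta)$, we obtain
\[
 \|\E[YS]\|/\beta=O\bigl(\beta^{-3/2}\sqrt{\Gamma+\beta^{-2}}\bigr)=O\bigl(\beta^{-1/2}(\Gamma+\beta^{-2})\bigr).
\]
Fix $\delta\in(0,1)$. For large $\beta$, the inequality $f_t(z^0)\le f_t(\bar z)+G\|\bar z-z^0\|$ now gives
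\[
 f_t(z_{t-1})+\mu\|z_t-z_{t-1}\|\le\Delta_t-(1-\delta)\Gamma+\bar\mu\|z_t-z_{t-1}\|+\delta\beta^{-2}.
\]
Apply~\eqref{eq:sharpstep} with $\kappa=\bar\mu/(1-\delta)$. For small enough $\delta$ and large $\beta$, the right side is at most $\Delta_t+(1+\eps)\bar\mu^2J_d/(2\eta\beta^2)$. Lemma~\ref{lem:telescope} completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:upper}}
Here $\lambda=\beta/r$, and constants depend only on $r,G,\eta$. Delaying a learner by one round increases its loss by at most $G$ times its movement.

\begin{proof}[Proof of (a)]
If $\mu>T$, then $\mathcal F=T$ and the learner can stay at one point. Assume $\mu\le T$. By Theorem~\ref{thm:free},
\[
 \sum_{t=1}^T\bigl[f_t(z_{t-1})+2\mu\|z_t-z_{t-1}\|-f_t(u_t)\bigr]
 \le2\beta(r+P_T(u))+CT\min\Bigl\{\frac{\mu^2d}{\beta^2},\frac\mu\beta\Bigr\}.
\]
For $0\le i\le\lceil\log_2(1+2rT)\rceil$, let expert $i$ play $w_t^i=z_{t-1}$ with the best $\beta$ for $1+P_T(u)\le2^i$. On those paths the bound is $O(B_i)$, where $B_i=\min\{(\mu^2dT4^i)^{1/3},\sqrt{\mu T2^i}\}$.

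Give expert $i$ the loss $Z^i=f_t(w_t^i)+2c^i$ in round $t$, where $c^i=\mu\|w_{t+1}^i-w_t^i\|\le2r\mu$. Run exponential weights $p_t$ with prior proportional to $2^{-i}$ and rate $\alpha=c_0(\mu^2T)^{-1/3}$, for a small constant $c_0$. Then $\alpha\le\alpha\mu\le c_0$. Play $w_t=\sum_ip_t^iw_t^i$.

Take expectations under $p_t$, and let $\bar c=\E c^i$ and $\varsigma^2=\operatorname{Var}f_t(w_t^i)$. The variable $\Theta=e^{-\alpha(Z-\E Z)}$ satisfies $1\le\E\Theta\le1+\alpha^2\operatorname{Var}Z$ and $|\Theta-1|\le2\alpha|Z-\E Z|$. Consequently,
\begin{gather*}
 \ell_t:=-\alpha^{-1}\log\E e^{-\alpha Z}\ge\E Z-2\alpha\varsigma^2-C\alpha\mu\bar c,\\
 \|p_{t+1}-p_t\|_1\le2\E|\Theta-1|\le4\alpha(\varsigma+4\bar c).
\end{gather*}
Also $\mu\|w_{t+1}-w_t\|\le\bar c+\mu r\|p_{t+1}-p_t\|_1$. With~\eqref{eq:jensen} and Lemma~\ref{lem:gap}(a), these bounds give
\[
 f_t(w_t)+\mu\|w_{t+1}-w_t\|-\ell_t\le-\bigl(\tfrac\gamma2-2\alpha\bigr)\varsigma^2-(1-C\alpha\mu)\bar c+4r\alpha\mu\varsigma\le C\alpha^2\mu^2 .
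\]
The sum of the $\ell_t$ exceeds the total loss of expert $i$ by at most $(i+1)/\alpha$. The total overhead is thus $O((i+1)(\mu^2T)^{1/3})$. This is $O(B_i)$, because $B_i\ge2^{i/2}(\mu^2T)^{1/3}$. For the branch $T$ of $\mathcal F$, compare with a constant path through expert $0$, and use $B_0\le T$ and Lipschitz continuity.
\end{proof}

\begin{proof}[Proof of (b)]
We first build a learner with lookahead one. Fix $\beta_0\ge1$ and put $\beta_i=2^i\beta_0$. In phase $i\ge0$, walk in $\lceil2r\beta_i\rceil$ equal steps to the initial point of a fresh Steiner learner with parameter $\beta_i$. Then follow that learner until its squared steps sum to at least $C_2d\bar P/\beta_i$.

By Theorem~\ref{thm:free}, the regret in phase $i$, including the walk, is at most $C_1\beta_i\bar P$. If the phase is completed, we may subtract $\gamma C_2\beta_i\bar P/20$. With $C_2=60C_1/\gamma$, every completed phase has regret at most $-2C_1\beta_i\bar P$. The last completed phase therefore pays for the unfinished one, and the total regret is at most $C_1\beta_0\bar P$.

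Steps in phase $i$ have length $O(1/\beta_i)$, and their squares sum to $O(d\bar P/\beta_i)$. The hypothesis $CR_h\le R\le T$ forces $\bar P\le T$, and hence $R_h\ge\bar P$. So we may take $\beta_0=R/(2C_1\bar P)\ge1$. The regret is then at most $R/2$, and summing over phases gives
\[
 M_T^{(\infty)}=O(\bar P/R),\qquad M_T^{(2)}=O(\sqrt N\,\bar P/R).
\]
Interpolation for $q\ge2$ and H\"older's inequality for $q\le2$ give $M_T^{(q)}=O(\Psi_q)$. If $h=0$, delay this learner by one round. The added regret is $O(\bar P\sqrt{NT}/R)$, which is at most $R/2$ when $R\ge CR_0$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
Each construction draws losses and comparators independently of the learner. A lower bound on the average therefore holds for some fixed instance.

\subsection{Useful lemmas}
\subsubsection{Persistent directions}
A \emph{chain} with persistence $a\in[0,1)$ is a finite sequence $\xi_t\in\{\pm e_1,\dots,\pm e_d\}$. Its first term is uniform. Each later term repeats its predecessor with probability $a$ and is otherwise redrawn uniformly. We specify the chain by $\sigma^2=(1+a)/(1-a)\ge1$. A \emph{run} is the stretch from one draw up to the next.

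\begin{lemma}[Moments]\label{lem:moments}
Concatenate independent chains of total length $n$. Let $\sigma_t^2\le\sigma_*^2$ be the parameter in round $t$. Then $\E\ip{\xi_t}{\xi_l}$ equals $a^{|t-l|}$ within a chain and zero across chains. For deterministic $c_l\in[0,1]$ and a universal $C$,
\begin{gather*}
 \E\Bigl\|\sum_lc_l\xi_l\Bigr\|^2\le\sum_lc_l^2\sigma_l^2,\qquad
 \E\Bigl\|\sum_lc_l\xi_l\Bigr\|^4\le Cn^2\sigma_*^4,\\
 \E\Bigl\langle\xi_t,\sum_{l>t}c_l\xi_l\Bigr\rangle^2\le C\sigma_*^4+\frac1d\sum_{l>t}c_l^2\sigma_l^2 .
\end{gather*}
\end{lemma}

\begin{proof}
Given the draw times, the directions of the runs are independent and symmetric, with covariance $I/d$. This gives the correlations. Their row sums are at most $\sigma_t^2$, which proves the first bound.

Let $\Lambda_t$ be the length of the run containing $t$. It is dominated by a sum of two geometric variables of mean at most $\sigma_*^2$, so $\E\Lambda_t^2\le C\sigma_*^4$. Given the draw times, the fourth moment is at most $3(\sum_t\Lambda_t)^2$, proving the second bound. In the third, the run containing $t$ contributes at most $\Lambda_t^2$. The later runs contribute $1/d$ times the second moment of their sum, which is at most $\E\|\sum_{l>t}c_l\xi_l\|^2$. The cross term vanishes.
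\end{proof}

Fix $\eps\in(0,1/4)$ and put $\eta'=(1+\eps)^2\eta$. Let $\cW$ be the centered ball of radius $r_0\le r$. On a chain with gradient scale $g$, we use the losses
\begin{equation}\label{eq:loss}
 f_t(w)=-g\ip{\xi_t}w+\frac{\eta'g^2}2\bigl(\ip{\xi_t}w-\operatorname{clip}\ip{\xi_t}{y_t}\bigr)^2 .
\end{equation}
The \emph{anchor} $y_t\in\R^d$ depends only on the directions up to round $t$, and $\operatorname{clip}$ is the projection onto $[-r_0,r_0]$. The gradient is a multiple of $\xi_t$ of norm at most $g(1+2\eta'gr_0)$, and the Hessian is $\eta'g^2\xi_t\xi_t^\top$. By the criterion $\nabla^2f\succeq\eta\nabla f\nabla f^\top$, Assumption~\ref{ass:model} holds if
\begin{equation}\label{eq:admissible}
 2\eta'gr_0\le\eps,\qquad(1+\eps)g\le G .
\end{equation}
For $w\in\cW$, removing the clipping can only increase the loss:
\begin{equation}\label{eq:unclipped}
 f_t(w)\le\hat f_t(w):=-g\ip{\xi_t}w+\frac{\eta'g^2}2\ip{\xi_t}{w-y_t}^2 .
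\end{equation}

\begin{lemma}[No profit from moving]\label{lem:noprofit}
Suppose $g(\sigma^2-1+2h)\le2\mu$. Conditionally on all earlier chains, any learner's expected loss plus movement cost within the chain is at least $-\mu r$.
\end{lemma}

\begin{proof}
Number the rounds of the chain $1,\dots,n$. Condition on the learner's randomness and on all other chains. Then $w_1,\dots,w_t$ are determined by the directions of this chain up to round $t+h-1$. Let $\E_t$ denote expectation given those directions. The Markov property gives
\[
 \Bigl\|\E_t\sum_{l\ge t}g\xi_l\Bigr\|\le g\Bigl(h+\frac a{1-a}\Bigr)\le\mu .
\]
With $w_0=0$, summation by parts yields
\[
 \E\sum_tg\ip{\xi_t}{w_t}=\E\sum_t\Bigl\langle w_t-w_{t-1},\E_t\sum_{l\ge t}g\xi_l\Bigr\rangle\le\mu r+\mu\E\sum_{t=2}^n\|w_t-w_{t-1}\|.
\]
The quadratic term of~\eqref{eq:loss} is nonnegative.
\end{proof}

\subsubsection{The cost of the path}
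In the next two lemmas, $T\to\infty$ with $d,r,G,\eta,\mu,h,\eps$ fixed. The constants in $O(\eps)$ are universal.

\begin{lemma}[Moving comparators]\label{lem:path}
Suppose that $P=o(T)$ and $P\ge P_{\min}>0$. There is a fixed $r_0\le r$, equal to $r$ when $h\ge1$, with the following property. For every center $c$ with $\|c\|\le(1-\eps)r_0$, some distribution of losses and comparators forces
\[
 \E[\Reg_T(u)+\mu M_T]\ge\bigl(\tfrac32-O(\eps)-o(1)\bigr)(\bar\mu^2dTP^2/\eta)^{1/3},
\]
uniformly in $c$. The comparator always satisfies $\|u_1-c\|+P_T(u)\le P$.
\end{lemma}

\begin{proof}
\emph{Parameters.} If $h=0$, take $g=G/(1+\eps)$ and choose $r_0$ small enough for~\eqref{eq:admissible}. If $h\ge1$, take $r_0=r$ and choose $g\le\eps\mu/h$ small enough for~\eqref{eq:admissible}. In both cases set
\[
 \sigma^2=1-2h+2\mu/g\ge1,\qquad\kappa=g\sigma^2/2\ge(1-\eps)\bar\mu,\qquad\theta=d/(\eta'g).
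\]
Lemma~\ref{lem:noprofit} applies to these parameters. Define the speed $s$ by
\begin{equation}\label{eq:speed}
 (1+\eps)\,T s^{3/2}\sqrt{\eta'\kappa/d}=(1-2\eps)P .
\end{equation}
Put $\nu=s/\theta$, $b=1-\nu$, and $n=\lceil A/\nu\rceil$, where $A$ is a large constant independent of $T$. Then $\nu\to0$ and $sn\to A\theta$. Use $I=\lfloor T/n\rfloor$ episodes, each with an independent chain of length $n$. Note that $I\asymp(TP^2)^{1/3}\to\infty$.

\emph{One episode.} Use the losses~\eqref{eq:loss}, with the following anchor and tentative comparator:
\[
 y_t=c+s\sum_{l\le t}\xi_l,\qquad \hat u_t=y_t+s\sum_{l>t}b^{\,l-t}\xi_l .
\]
Lemma~\ref{lem:moments} and the inequality $b^2/(1-b^2)\le1/(2\nu)$ give
\begin{align*}
 \sum_tg\E\ip{\xi_t}{\hat u_t}&\ge gs\sum_{t,l}(ab)^{|t-l|}=(2-o(1))\kappa sn,\\
 \frac{\eta'g^2}2\sum_t\E\ip{\xi_t}{\hat u_t-y_t}^2&\le\frac{\eta'g^2s^2n}2\Bigl(C\sigma^4+\frac{\sigma^2}{2d\nu}\Bigr)=\bigl(\tfrac12+o(1)\bigr)\kappa sn .
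\end{align*}
Thus $\E\sum_t\hat f_t(\hat u_t)\le-(\frac32-o(1))\kappa sn$.

Let $p$ be the length of the closed path $c,\hat u_1,\dots,\hat u_n,c$. Its interior steps are $\hat u_{t+1}-\hat u_t=s\nu\sum_{l>t}b^{\,l-t-1}\xi_l$. For large $A$ and $T$, Minkowski's inequality and Lemma~\ref{lem:moments} give
\[
 \|p\|_{L^2}\le s\sigma\Bigl(n\sqrt{\frac\nu{2-\nu}}+2\sqrt n\Bigr)\le(1+\eps)\,ns^{3/2}\sqrt{\eta'\kappa/d}\le\frac{(1-2\eps)P}I .
\]
They also give $\|p\|_{L^4}=O(s\sqrt n\,(1+n\nu))=O(\sqrt\nu)$.

Put $\delta=\eps\min\{r_0,P_{\min}\}$. Use the comparator $u_t=\hat u_t$ if $p\le\delta$, and $u_t=c$ otherwise. It lies in $\cW$. The second case has probability $O(\nu^2)$. Since $sn=O(1)$, both $\hat f_t(\hat u_t)$ and $\hat f_t(c)$ are bounded. The substitution therefore changes $\E\sum_t\hat f_t$ by $O(n\nu^2)=o(1)$. Choose $A$ also so large that $\mu r\le\eps\kappa A\theta$. By~\eqref{eq:unclipped} and Lemma~\ref{lem:noprofit}, the episode contributes at least $(\frac32-\eps-o(1))\kappa sn$ in conditional expectation.

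\emph{The path budget.} Play an episode only if the earlier episodes have used total length at most $(1-\eps)P$. In skipped episodes and leftover rounds, use zero losses and the comparator $c$. The total length never exceeds $(1-\eps)P+\delta\le P$. The $I$ independent lengths $p$ have a sum of mean at most $(1-2\eps)P$ and variance at most $P^2/I$. By Chebyshev's inequality, some episode is skipped with probability at most $1/(\eps^2I)=o(1)$. Whether an episode is played is independent of its own chain. The expected total is therefore at least $(\frac32-\eps-o(1))\kappa sT$. Substitute~\eqref{eq:speed}.
\end{proof}

\subsubsection{The cost of the radius}
A static comparator must sit at the endpoint of the walk. We therefore begin with weak gradients, and strengthen them as the anchor approaches that endpoint.

\begin{lemma}[Static comparators]\label{lem:static}
Let $r_0=r$, and let $d$ exceed a threshold depending only on $\eps$. Some distribution of losses and constant comparators $u$, with $\|u\|\le(1-\eps)r$, forces
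\[
 \E[\Reg_T(u)+\mu M_T]\ge\bigl(\tfrac32-O(\eps)-o(1)\bigr)(\mu^2dTr^2/\eta)^{1/3}.
\]
\end{lemma}

\begin{proof}
\emph{Parameters.} Fix an integer $m$ with $m^{-2}(m+1)\sum_{j=1}^m(1+1/j)\le1+\eps$. Put $n=\lfloor T/m\rfloor$, $\kappa=(1-\eps)\mu$, and $\rho=(1-2\eps)r$. Define $s$ and $\omega$ by
\begin{equation}\label{eq:staticparams}
 s^3=\frac{d\rho^2}{\eta'\kappa T^2},\qquad s^2n\omega\,\frac{m(m+1)}2=\rho^2 .
\end{equation}
Then $\omega\asymp T^{1/3}$. Use $m$ independent chains of length $n$, labeled $j=m,\dots,1$ in time order, followed by zero losses. Chain $j$ has $\sigma^2=j\omega$ and $g=2\kappa/(j\omega)$. Write $g_t$ for the scale in round $t$. For large $T$, condition~\eqref{eq:admissible} and the hypothesis of Lemma~\ref{lem:noprofit} both hold. The learner's expected loss plus movement cost is then at least $-m\mu r$.

\emph{The endpoint.} Let $y_t=s\sum_{l\le t}\xi_l$, summed across chains, and let $\hat u=y_{mn}$. Since $\omega=o(n)$, Lemma~\ref{lem:moments} gives $\sum_tg_t\E\ip{\xi_t}{\hat u}=(2-o(1))\kappa sT$. For $t$ in chain $j$, it gives
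\[
 \E\ip{\xi_t}{\hat u-y_t}^2\le(1+o(1))\frac{s^2n\omega\,j(j+1)}{2d}.
\]
By~\eqref{eq:staticparams}, the expected quadratic terms of $\sum_t\hat f_t(\hat u)$ total at most
\[
 (1+o(1))\frac{\eta'\kappa^2s^2n^2}{d\omega}\sum_{j=1}^m\Bigl(1+\frac1j\Bigr)\le\frac{1+\eps+o(1)}2\,\kappa sT .
\]
Hence $\E\sum_t\hat f_t(\hat u)\le-(\frac32-\eps-o(1))\kappa sT$.

\emph{Feasibility.} Let $u$ be the projection of $\hat u$ onto the ball of radius $(1-\eps)r$. In each chain the run lengths $\ell_i$ are independent geometric variables of mean $\Theta(\omega)$, with the last run truncated. The number of runs tends to infinity in probability. The law of large numbers gives $s^2\sum_i\ell_i^2\to\rho^2$ in probability, where the sum covers all chains. Also $s\max_i\ell_i\to0$ in probability. Lindeberg's theorem, applied conditionally on the run lengths, shows that $\hat u$ converges in law to $\mathcal N(0,\rho^2I_d/d)$. Its fourth moment is bounded by Lemma~\ref{lem:moments}. Therefore
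\[
 \E\|\hat u-u\|^2\to\rho^2\chi_d,\qquad
 \chi_d=\E\Bigl(\frac{\|Z\|}{\sqrt d}-\frac{1-\eps}{1-2\eps}\Bigr)_+^2,\quad Z\sim\mathcal N(0,I_d).
\]
By Gaussian concentration, $\chi_d$ decays exponentially in $d$. From~\eqref{eq:staticparams} and Lemma~\ref{lem:moments},
\[
 \E\Bigl\|\sum_tg_t\xi_t\Bigr\|^2\le\frac{C_m(\kappa sT)^2}{\rho^2},\qquad
 \eta'\sum_tg_t^2\le\frac{C_m\,d\,\kappa sT}{\rho^2},
\]
where $C_m$ depends only on $m$. Apply Cauchy--Schwarz to the linear terms and Minkowski's inequality to the quadratic terms. Replacing $\hat u$ by $u$ then increases $\E\sum_t\hat f_t$ by at most $C_m'(\sqrt{d\chi_d}+d\chi_d+o(1))\kappa sT$. For $d$ beyond a threshold depending only on $\eps$, this is at most $(\eps+o(1))\kappa sT$. Conclude using~\eqref{eq:unclipped} and $\kappa sT=(\kappa^2dT\rho^2/\eta')^{1/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Passing to a subsequence, assume that $P$ converges in $[0,\infty]$. If the limit is infinite, use Lemma~\ref{lem:path} with $c=0$ and let $\eps\to0$. This works in every dimension.

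Otherwise $h\ge1$ and $\bar\mu=\mu$. If the limit is zero, use Lemma~\ref{lem:static}. If it is positive, run the construction of Lemma~\ref{lem:static} for $T_1=\lfloor Tr/(r+P)\rfloor$ rounds. In the remaining rounds run that of Lemma~\ref{lem:path}, with fresh chains and with $c$ equal to the static comparator. Lemma~\ref{lem:noprofit} still applies to every chain, and the combined path has length at most $P$. The two lower bounds add, and
\[
 (T_1r^2)^{1/3}+((T-T_1)P^2)^{1/3}=(1+o(1))\,(T(r+P)^2)^{1/3}.
\]
Thus $\liminf\cV/\cL\ge1-O(\eps)$ for all $d$ beyond a threshold depending only on $\eps$. This yields the sequence $\eps_d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:block}}
\begin{proof}
Let $\cW$ be the centered ball of radius $1/2$, and put
\[
 g=\sqrt{mR/n}\le1,\qquad b=\lceil256R/(mK)\rceil,\qquad l=\lfloor n/(Kmb)\rfloor .
\]
Since $Kmb\le256R+Km\le n$, we have $l\ge1$ and $Kmbl\ge n/2$. Use $K$ episodes. In each, give every coordinate $j\le m$ exactly $l$ blocks of $b$ rounds, in a fixed order. Throughout a block use the loss $\frac12(g\ip{e_j}w-\zeta)^2$, with a fresh uniform sign $\zeta$. These losses belong to the normalized class because $|g\ip{e_j}w-\zeta|\le3/2$. Use zero losses in the remaining rounds.

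Drop the constant $\frac12$ from each block loss. When the learner chooses $w_t$, it knows the signs of at most $b-1+h$ of the rounds $t,t+1,\dots$, and the other signs are conditionally centered. Moreover, $g(b-1+h)\le257gR/(mK)=\mu_*$. Summation by parts, as in Lemma~\ref{lem:noprofit}, shows that the learner's expected loss is at least $-\mu_*(\E M_n+\frac12)$. Note that $\mu_*/2\le R$, since $n\ge2^{16}R$.

In each episode, let coordinate $j$ of the comparator be $1/(2\sqrt m)$ times the sign of the sum of its $l$ block signs. This path lies in $\cW$ and has length at most $K-1\le P$. By Khintchine's inequality, its expected linear gain is at least
\[
 Km\cdot\frac{gb\sqrt{l/2}}{2\sqrt m}\ge\frac{g\sqrt{Kbn}}4\ge4R .
\]
Its quadratic loss is at most $ng^2/(8m)=R/8$. Hence $\E\Reg_T(u)+\mu_*\E M_n\ge4R-R/8-R\ge2R$.
\end{proof}

\end{document}
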